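# Short Proofs of the Validity and Projection Theorems for Two-Echelon Lot Sizing with Intermediate Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two theorems of Zhang, Küçükyavuz, and Yaman (2012) on uncapacitated two-echelon lot sizing with nonnegative demands at both echelons. The first theorem states that their two-echelon inequalities are valid. We obtain it by adding three bounds. The second states that these inequalities strengthen the natural formulation exactly as much as the multicommodity projection inequalities that come from nonnegative extreme rays with equal positive entries. We obtain it by truncating two monotone sequences and describing one face of a cone, without classifying extreme rays.

*Subject classifications:* lot sizing; multiechelon; valid inequalities; extended formulation; projection.

## 1. Introduction

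A warehouse that supplies a store and also serves its own customers must plan its orders together with those of the store. When demands vary over time and each order carries a fixed cost, this is the two-echelon uncapacitated lot-sizing problem with intermediate demands (2-ULS). Its linear relaxation can be tightened by adding inequalities or by adding variables, and it is useful to know how the two approaches compare.

For a single echelon, Barany et al. (1984) describe the convex hull of solutions by the $(\ell,S)$ inequalities. Rardin and Wolsey (1993) relate multicommodity formulations of uncapacitated fixed-charge network problems to dicut collection inequalities. Zhang, Küçükyavuz, and Yaman (2012), hereafter ZKY, introduce the *two-echelon inequalities* for 2-ULS and prove two theorems about them. Their Theorem 2 establishes validity. Their Theorem 8 identifies the part of the projected multicommodity formulation that the inequalities describe. Zhao and Zhang (2020) show that the problem is NP-hard for an arbitrary number of echelons and give more general inequalities, whose proofs we do not examine here. Cunha and Melo (2021) use dicut collections to validate related inequalities for distribution systems.

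ZKY prove validity by an analysis with eight cases. They also give a dicut collection, which yields a second proof through the theorem of Rardin and Wolsey. Their proof of the projection theorem, the only one we know, takes seven lemmas and three propositions. It derives the form of the extreme rays and then removes dominated inequalities in five stages.

In this paper, we reprove both theorems in full, using no earlier lot-sizing or network flow result. In §2, we prove validity. As in the standard argument for $(\ell,S)$ inequalities (see Pochet and Wolsey 2006), and as in ZKY, we look at the first setup in a set of periods. The case analysis disappears because we keep the second-echelon orders in the bound on the first-echelon orders. In §3, we prove the projection theorem. We borrow two objects from ZKY: the multipliers of their Proposition 7, and the minimization and its one-step update in their Lemma 18. Our simplification is to minimize first and truncate at the value 1, which makes their Lemmas 12–17 unnecessary. We also verify that the multipliers decompose into extreme rays of the required kind, a step that ZKY leave implicit. Their facet conditions and algorithms are separate results that we do not treat.

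### 1.1. Mathematical Model

There are $n$ periods. At echelon $i\in\{1,2\}$ in period $t$, the demand is $d^i_t\ge 0$, the order quantity is $x^i_t$, and the setup variable is $y^i_t$. We write $[s,t]=\{s,\dots,t\}$ and $d^i_{st}=\sum_{u=s}^t d^i_u$. For a vector $v$, we write $v(A)=\sum_{u\in A}v_u$ and $v[s,t]=v([s,t])$. Empty sums are zero.

With the inventory variables eliminated, the natural formulation $\mathcal P$ consists of the points $(x,y)$ with $0\le y\le 1$ that satisfy

$$x^1[1,t]\ \ge\ x^2[1,t]+d^1_{1t}, \tag{1}$$

$$x^2[1,t]\ \ge\ d^2_{1t}, \tag{2}$$

$$0\le x^1_t\le (d^1_{tn}+d^2_{tn})\,y^1_t,\qquad 0\le x^2_t\le d^2_{tn}\,y^2_t \tag{3}$$

for $t\in[1,n]$, with equality in (1) and (2) for $t=n$. Note that (1) and (2) hold trivially for $t=0$. The feasible set $\mathcal S$ of 2-ULS consists of the points of $\mathcal P$ with binary $y$.

## 2. Valid Inequalities

Call a tuple $(k,l,T_1,T_2,T_3)$ *admissible* if

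$$0\le k\le l\le n,\qquad T_1\subseteq[1,k],\qquad [k+1,l]\subseteq T_2\subseteq[1,l],\qquad T_3\subseteq T_2 .$$

For such a tuple, define

$$\psi_u=\sum_{t\ge u:\ [u,t]\subseteq T_2}d^2_t,\qquad \phi_u=d^1_{uk}+d^2_{ul}-\psi_u .$$

Both are nonnegative, because $T_2\subseteq[1,l]$.

**Theorem 1** (ZKY, Theorem 2). *For every admissible tuple, all points of $\mathcal S$ satisfy the two-echelon inequality*

$$x^1([1,k]\setminus T_1)+x^2(T_2\setminus T_3)+\sum_{u\in T_1}\phi_u y^1_u+\sum_{u\in T_3}\psi_u y^2_u\ \ge\ d^1_{1k}+d^2_{1l}. \tag{4}$$

**Proof.** Given $(x,y)\in\mathcal S$, define $p\le q\le r\le l+1$ as follows.

- Let $p$ be the first period in $T_1$ with $y^1_p=1$, or $k+1$ if there is none.
- Let $r$ be the smallest integer $r\ge p$ that is not in $T_2$.
- Let $q$ be the first period in $T_3\cap[p,r-1]$ with $y^2_q=1$, or $r$ if there is none.

By (3), $x^1$ vanishes on $T_1\cap[1,p-1]$ and $x^2$ vanishes on $T_3\cap[p,q-1]$. Applying (1) and then (2), we get

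$$
\begin{aligned}
x^1([1,k]\setminus T_1)+x^2(T_2\setminus T_3)&\ \ge\ x^1[1,p-1]+x^2[p,q-1]\\
&\ \ge\ d^1_{1,p-1}+x^2[1,q-1]\ \ge\ d^1_{1,p-1}+d^2_{1,q-1}.
\end{aligned}
$$

The setup terms cover the remaining demand:

$$\sum_{u\in T_3}\psi_u y^2_u\ \ge\ d^2_{q,r-1},\qquad \sum_{u\in T_1}\phi_u y^1_u\ \ge\ d^1_{pk}+d^2_{rl}.$$

Indeed, the first right-hand side is $\psi_q y^2_q$ if $q<r$, and zero otherwise. The second is $\phi_p y^1_p$ if $p\le k$, and zero otherwise, because $p=k+1$ forces $r=l+1$. The three bounds add up to (4). □

**Example 1.** Take $n=4$, unit demands, and the tuple $(3,4,\{2,3\},\{2,4\},\{2\})$ from Example 1 of ZKY. Inequality (4) reads $x^1_1+x^2_4+4y^1_2+3y^1_3+y^2_2\ge7$. At a solution with $y^1_2=y^2_2=1$, we have $p=q=2$ and $r=3$, and the three bounds are $2$, $1$, and $4$.

The proof uses only inequalities (1) and (2), nonnegativity, and the fact that a positive order requires a setup. It therefore also gives ZKY's extension to $m$ echelons in series, where $x^i[1,t]\ge x^{i+1}[1,t]+d^i_{1t}$ for $i\in[1,m]$ and $x^{m+1}=0$. For $1\le m_1\le m_2<m_3\le m$, sum these constraints over $i\in[m_1,m_2]$ and over $i\in[m_2+1,m_3]$. This gives (1) and (2) for the pair $(x^{m_1},x^{m_2+1})$ with the aggregated demands.

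## 3. Projection of the Multicommodity Formulation

In this section, we compare inequalities (4) with those obtained from the multicommodity formulation.

### 3.1. Projection Inequalities

The multicommodity formulation splits each order according to the demand that it serves. Eliminating the split variables by Farkas' lemma, ZKY (§4.1.1) arrive at the following cone and inequalities. We need only their definitions.

The *projection cone* $C$ consists of the vectors $\omega=(\sigma^1,\sigma^2,\gamma^{11},\gamma^{12},\gamma^{22},\alpha^1,\alpha^2,\rho)$ with $\gamma,\rho\ge0$ such that, for $1\le u\le t\le n$,

$$\gamma^{11}_{ut}+\sigma^1_u\ \ge\ \alpha^1_t, \tag{5}$$

$$\gamma^{12}_{ut}+\sigma^1_u\ \ge\ \sum_{j=u}^t\rho_{jt}, \tag{6}$$

$$\gamma^{22}_{ut}+\sigma^2_u+\sum_{j=u}^t\rho_{jt}\ \ge\ \alpha^2_t. \tag{7}$$

The *projection inequality* of $\omega\in C$ is $F(\omega)\ge0$, where, for a given point $(x,y)$,

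$$
\begin{aligned}
F(\omega)={}&\sum_{u=1}^n(\sigma^1_ux^1_u+\sigma^2_ux^2_u)+\sum_{t=1}^n d^1_t\Big[\sum_{u=1}^t\gamma^{11}_{ut}y^1_u-\alpha^1_t\Big]\\
&+\sum_{t=1}^n d^2_t\Big[\sum_{u=1}^t(\gamma^{12}_{ut}y^1_u+\gamma^{22}_{ut}y^2_u)-\alpha^2_t\Big].
\end{aligned}
\tag{8}
$$

By a *nonnegative extreme ray* we mean an extreme ray of $C_+=\{\omega\in C:\omega\ge0\}$. If its positive entries are equal, we represent it by a 0/1 vector. The cone $C$ itself contains a line, so one could instead understand extremality in $C$ modulo that line. Appendix A shows that the result is the same.

Each two-echelon inequality has a natural vector of multipliers. Given an admissible tuple, let

$$j(t)=\max\big([0,t]\setminus T_2\big),\qquad t\in[1,l].$$

Then $j(t)\le k$ and $[j(t)+1,t]\subseteq T_2$. Let $\omega^*$ be the 0/1 vector whose support $W$ consists of the following coordinates:

- $\sigma^1_u$ for $u\in[1,k]\setminus T_1$, and $\sigma^2_u$ for $u\in T_2\setminus T_3$;
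- for each $t\in[1,k]$: $\alpha^1_t$, and $\gamma^{11}_{ut}$ for $u\in T_1\cap[1,t]$;
- for each $t\in[1,l]$: $\alpha^2_t$, $\gamma^{12}_{ut}$ for $u\in T_1\cap[1,j(t)]$, $\gamma^{22}_{ut}$ for $u\in T_3\cap[j(t)+1,t]$, and $\rho_{j(t),t}$ if $j(t)\ge1$.

Substitution in (8) gives

$$
\begin{aligned}
F(\omega^*)={}&x^1([1,k]\setminus T_1)+x^2(T_2\setminus T_3)+\sum_{t=1}^k d^1_t\big[y^1(T_1\cap[1,t])-1\big]\\
&+\sum_{t=1}^l d^2_t\big[y^1(T_1\cap[1,j(t)])+y^2(T_3\cap[j(t)+1,t])-1\big].
\end{aligned}
\tag{9}
$$

For $1\le u\le t\le l$, we have $j(t)<u$ exactly when $[u,t]\subseteq T_2$. So the coefficient of $y^2_u$ in (9) is $\psi_u$ for $u\in T_3$, and that of $y^1_u$ is $\phi_u$ for $u\in T_1$. Hence *$F(\omega^*)\ge0$ is precisely inequality (4).*

### 3.2. Comparison with the Two-Echelon Inequalities

We first show that, at a given point, no 0/1 vector of $C$ gives a larger violation than the best two-echelon inequality.

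**Proposition 2.** *For every $(x,y)\ge0$ and every 0/1 vector $\omega\in C$, there is an admissible tuple with $F(\omega^*)\le F(\omega)$.*

**Proof.** Let $\bar y^i_u=(1-\sigma^i_u)y^i_u$, and for $t\in[0,n]$ put

$$a_t=\bar y^1[1,t],\qquad b_t=\min_{j\in[0,t]}\big(a_j+\bar y^2[j+1,t]\big).$$

Then $a_0=b_0=0$ and

$$b_t=\min\{a_t,\ b_{t-1}+\bar y^2_t\},\qquad t\in[1,n]. \tag{10}$$

Since $a_t\ge a_{t-1}\ge b_{t-1}$, both sequences are nondecreasing. Let $k$ be the last index with $a_k<1$, and let $l$ be the last index with $b_l<1$. As $b\le a$, we have $k\le l$.

Consider the bracket that multiplies $d^i_t$ in (8). It is nonnegative if $\alpha^i_t=0$. If $\alpha^1_t=1$, then (5) gives $\gamma^{11}_{ut}\ge1-\sigma^1_u$, so the first bracket is at least $a_t-1$. If $\alpha^2_t=1$, let $j$ be the last index with $\rho_{jt}=1$, or $0$ if there is none. Then (6) gives $\gamma^{12}_{ut}\ge1-\sigma^1_u$ for $u\le j$, and (7) gives $\gamma^{22}_{ut}\ge1-\sigma^2_u$ for $j<u\le t$. So the second bracket is at least $b_t-1$. Thus the two brackets are always at least $\min\{0,a_t-1\}$ and $\min\{0,b_t-1\}$, and

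$$F(\omega)\ \ge\ \sum_{u=1}^n(\sigma^1_ux^1_u+\sigma^2_ux^2_u)+\sum_{t=1}^kd^1_t(a_t-1)+\sum_{t=1}^ld^2_t(b_t-1). \tag{11}$$

Now choose

$$T_1=\{u\in[1,k]:\sigma^1_u=0\},\quad T_2=\{t\in[1,l]:b_t<a_t\},\quad T_3=\{u\in T_2:\sigma^2_u=0\}.$$

The tuple is admissible, because $b_t<1\le a_t$ for $t\in[k+1,l]$. For $t\le k$, we have $a_t=y^1(T_1\cap[1,t])$. For $t\in[1,l]$, we have $b_{j(t)}=a_{j(t)}$, and the second term attains the minimum in (10) throughout $[j(t)+1,t]\subseteq T_2$. Therefore

$$b_t=a_{j(t)}+\bar y^2[j(t)+1,t]=y^1(T_1\cap[1,j(t)])+y^2(T_3\cap[j(t)+1,t]).$$

So the demand terms of (9) and (11) agree. Every $x$-term of (9) occurs in (11), and $x\ge0$. Hence $F(\omega^*)\le F(\omega)$. □

Next we show that extreme rays suffice to generate the two-echelon inequalities.

**Proposition 3.** *For every admissible tuple, $\omega^*$ is a sum of 0/1 extreme rays of $C_+$.*

**Proof.** Let $K$ be the face of $C_+$ on which all coordinates outside $W$ vanish and the constraints in the left column below are tight. The right column shows what remains of each equation.

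| Tight constraint | Equation on $W$ |
|---|---|
| (5) for $u\le t\le k$ | $\alpha^1_t=\gamma^{11}_{ut}$ if $u\in T_1$; otherwise $\alpha^1_t=\sigma^1_u$ |
| (6) for $t\le l$, $u\le j(t)$ | $\rho_{j(t),t}=\gamma^{12}_{ut}$ if $u\in T_1$; otherwise $\rho_{j(t),t}=\sigma^1_u$ |
| (7) for $t\le l$, $u=j(t)\ge1$ | $\alpha^2_t=\rho_{j(t),t}$ |
| (7) for $t\le l$, $j(t)<u\le t$ | $\alpha^2_t=\gamma^{22}_{ut}$ if $u\in T_3$; otherwise $\alpha^2_t=\sigma^2_u$ |

Conversely, every nonnegative vector supported in $W$ that satisfies these equations lies in $K$. Indeed, (7) for $t\le l$ and $u<j(t)$ follows from the third row, and every other unlisted constraint has right-hand side zero.

Each equation identifies two coordinates, so the equations partition $W$ into classes. Thus $K$ consists of the nonnegative vectors supported in $W$ that are constant on each class. Its extreme rays are the indicator vectors of the classes, whose sum is $\omega^*$. Since $K$ is a face of $C_+$, they are extreme rays of $C_+$. □

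The sum can have more than one term. For the tuple $(1,1,\{1\},\varnothing,\varnothing)$, the classes are $\{\alpha^1_1,\gamma^{11}_{11}\}$ and $\{\alpha^2_1,\rho_{11},\gamma^{12}_{11}\}$.

The two propositions give the projection theorem.

**Theorem 4** (ZKY, Theorem 8). *The following two families define the same polyhedron when added to $\mathcal P$:*

*(a) all two-echelon inequalities (4);*

*(b) the projection inequalities of all nonnegative extreme rays with equal positive entries.*

**Proof.** A point of $\mathcal P$ that satisfies (a) satisfies (b) by Proposition 2. A point that satisfies (b) satisfies (a) by Proposition 3 and the linearity of $F$ in $\omega$. □

## 4. Conclusions

We reproved the validity and projection theorems of ZKY for arbitrary nonnegative demands. Validity comes from three indices that divide the demand among the terms of (4). In the projection theorem, the parameters $k$ and $l$ mark where two monotone sequences last lie below 1, and $T_2$ records where the sequences differ up to period $l$. Proposition 2 does not use extremality. Hence the two-echelon inequalities and nonnegativity imply the projection inequality of every 0/1 vector in $C$.

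## Appendix A. Extreme Rays Modulo the Lineality Space

This appendix is needed only for the alternative meaning of "extreme ray" mentioned in §3.1. Setting all constraints of $C$ to equality shows that its lineality space is $\mathbb Re$, where $e$ has all $\sigma^2$ and $\alpha^2$ entries equal to 1 and all other entries 0. Call $v\in C\setminus\mathbb Re$ *extreme modulo $e$* if $\mathbb R_+v+\mathbb Re$ is a face of $C$.

**Proposition 5.** *Theorem 4 remains true if family (b) is taken over the 0/1 vectors that are extreme modulo $e$.*

**Proof.** Proposition 2 still shows that (a) implies (b). For the converse, let $(x,y)\in\mathcal P$ satisfy (b), and fix an admissible tuple. By (3), the left-hand side of (4) does not increase if we delete from $T_3$ an element $u$ with $[u,n]\subseteq T_2$. The same holds if $k=n$ and we delete from $T_1$ an element outside $T_2$. So we may assume that neither deletion is possible.

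Let $G$ be the smallest face of $C$ containing $\omega^*$, and let $K$ be as in Proposition 3. We claim that $G=K+\mathbb Re$. The inclusion $\supseteq$ holds because $\omega^*$ is the sum of the generators of $K$.

For the other inclusion, take $\omega\in G$ and add a multiple of $e$ so that $\alpha^2_n=\sum_j\rho_{jn}$. Every constraint of $C$ that is tight at $\omega^*$ is tight at $\omega$. In particular, the $\gamma$ and $\rho$ entries of $\omega$ outside $W$ vanish. The following constraints are also tight at $\omega^*$, and we use them in order.

1. For $u\notin T_2\setminus T_3$, (7) at $(u,n)$ gives $\sigma^2_u=0$. Here, if $l=n$, our assumption ensures $u\le j(n)$.
2. For $t>l$, (7) at $(t,t)$ gives $\alpha^2_t=0$.
3. For $u>k$ or $u\in T_1\cap T_2$, (6) at $(u,u)$ gives $\sigma^1_u=0$.
4. For $t>k$, (5) at $(t,t)$ gives $\alpha^1_t=0$.
5. For $u\in T_1\setminus T_2$, our assumption ensures $k<n$, and (5) at $(u,n)$ gives $\sigma^1_u=0$.

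So $\omega$ is supported in $W$ and satisfies the equations in the table. Its entries $\sigma^1_u$ and $\sigma^2_u$ in $W$ are nonnegative by (6) and (7) at $(u,n)$, where the $\gamma$ terms vanish. Each $\alpha$ entry in $W$ equals a $\sigma$, $\gamma$, or $\rho$ entry. Hence $\omega\in K$, which proves the claim.

If $e$ is supported in $W$, then $T_2\setminus T_3=[1,n]$, and $e$ is itself the indicator of a class. Whether or not this happens, the class indicators other than $e$ are linearly independent modulo $e$. They generate $G$ modulo $e$, so each of them is extreme modulo $e$ and has $F\ge0$ by (b). Finally, $F(e)=x^2[1,n]-d^2_{1n}=0$. Summing over the classes gives $F(\omega^*)\ge0$. □
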